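# Polynomial-Time Symmetry Discovery for All Finite Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In symmetry discovery, a regression function is invariant under an unknown subgroup $H$ of a known group $G$, and the learner should perform as if $H$ had been revealed. Soleymani et al. (2026) achieve this for finite $G$ in time polynomial in the index $[G:H]$, which is often exponentially large. They leave compact Lie groups open. We remove the dependence on the index. For every finite group, every subgroup and every finite-dimensional feature space closed under the group, our algorithm recovers the space of $H$-invariant functions exactly from noisy data, and so attains the risk of the known-symmetry estimator. Its runtime and sample size are polynomial in the feature dimension and the length of a rational matrix description of $G$. The target may be isotropic, as in earlier work, or any invariant function after a small random invariant perturbation. The proof rests on a structure theorem: every irreducible representation of a finite group has a block decomposition whose block-diagonal matrices are spanned by an invariant set of polynomial size. For compact Lie groups, the answer is negative. Under the learning with errors assumption, there are instances on which no efficient learner gains more than a constant factor from the unknown symmetry, although a polynomial gain is statistically possible.

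**Keywords:** symmetry discovery, group invariances, finite linear groups, computational–statistical gaps

## 1 Introduction

A known symmetry makes regression easier. If a target in an $r$-dimensional feature space $\mathcal H$ is invariant under a group $H$, the optimal risk from $n$ samples drops from order $r/n$ to order $\dim(\mathcal H^H)/n$, where $\mathcal H^H$ is the space of invariant functions. This gain can be realized in polynomial time (Soleymani et al., 2025, 2026).

Can an efficient learner obtain the same gain without knowing the symmetry? Suppose we know only a finite reference group $G$ that contains $H$. Soleymani et al. (2026) draw random elements of $G$ and test each against the data. A draw lands in $H$ with probability $1/[G:H]$, so their method is efficient only when $H$ is nearly all of $G$. Finding the cyclic shifts inside the symmetric group $S_d$ takes about $(d-1)!$ draws.

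### 1.1 Our Contributions

**Symmetry discovery with no bound on the index.** Our main result covers the entire subgroup lattice of every finite group.

**Theorem 1.1 (Informal version of Theorem 4.3).** *Let $G$ be a finite group given by matrix generators, and let $H$ be any unknown subgroup. Given polynomially many noisy samples of an isotropic or slightly perturbed $H$-invariant target, a polynomial-time algorithm finds $\mathcal H^H$ exactly with high probability. It then returns the same estimator as a learner who knows $H$.*

The space $\mathcal H^H$ gives a membership test for $H$. Generators for $H$ can be found in quasipolynomial time in general, and in polynomial time for solvable $G$.

**A computational gap for Lie groups.** Soleymani et al. (2026) propose extending symmetry discovery to compact Lie groups. We show that a general extension is impossible under a standard cryptographic assumption, even if the learner is asked only to predict.

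**Theorem 1.2 (Informal version of Theorem 4.5).** *Assume that learning with errors is hard. There are compact Lie groups acting on tori, with isotropic targets, for which exhaustive search attains error $O(r^{2/3}\log n/n)$ and every polynomial-time learner has error $\Omega(r/n)$. This holds for arbitrarily large polynomial sample sizes.*

**Tools and ideas.** If $G$ permutes a basis of $\mathcal H$, discovery is elementary: coefficients that agree up to noise reveal the orbits of $H$. A general representation has no such basis. We prove that a small permuted spanning set always exists in a suitable space of block-diagonal *matrices*. The proof uses Clifford theory, the classification of finite simple groups, and bounds on character levels.

Comparing the resulting quadratic statistics determines the invariant space up to one complex phase per block. We use an invariant lattice and an algorithm from lattice cryptanalysis to reduce each phase to polynomially many candidates. The data then select the right one.

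## 2 Related Work

The closest result is the bounded-index theorem of Soleymani et al. (2026). We adopt its regression model, its projection estimator, and its convention that subgroups with the same invariant functions are identified. For noiseless dynamical systems, Tahmasebi and Weber (2026) discover symmetries from an explicit list of candidates or under an index bound. Christie and Aston (2023, 2024) study the statistical problem of estimating and adapting to a symmetry by searching over subgroups. Otto et al. (2023) find infinitesimal symmetries by linear algebra. Kiani et al. (2024) prove hardness of learning neural networks whose symmetry is known.

For coordinate permutations, fixed subspaces correspond to set partitions. This correspondence underlies learned parameter sharing (Yeh et al., 2022) and bandits with hidden symmetry (Tran et al., 2024). The first step of our algorithm uses the same idea. What is new is a way to apply it to every representation of every finite group.

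Several ingredients come from other fields. Reducing linear groups to tensor products and simple groups is classical; see Collins (2007), and Sah et al. (2021) for a geometric application. We use degree bounds of Larsen and Shalev (2008) and Guralnick, Larsen and Tiep (2020, 2024). The lift $v\mapsto vv^*$ is familiar from phase retrieval (Candès et al., 2013). Our phase computation calls the algorithm of Gentry and Szydlo (2002), in the form due to Lenstra and Silverberg (2019). The hardness proof uses binary expansions as in Boneh et al. (2013).

## 3 Problem Statement

**Data and feature space.** A group $G$ acts isometrically on a compact Riemannian manifold $\mathcal M$, equipped with normalized volume. The feature space $\mathcal H\subseteq L^2(\mathcal M)$ is closed under $G$. It has an orthonormal basis $\phi_1,\dots,\phi_r$ with $\sum_j\phi_j(x)^2\le\beta^2$ for all $x$. We observe
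$$y_i=f^\star(x_i)+\epsilon_i,\qquad i=1,\dots,n.$$
The inputs are uniform, the noise is centered with variance at most $\sigma^2$, and all these variables are independent. The unconstrained estimator $\widetilde f\in\mathcal H$ has coefficients $\widetilde f_j=\frac1n\sum_i y_i\phi_j(x_i)$. We write $\Pi_W$ for the orthogonal projection onto a subspace $W$, and call $\Pi_{\mathcal H^H}\widetilde f$ the *oracle estimator*.

**The unknown symmetry.** The subgroup $H\le G$ is arbitrary, subject to $\mathcal H^H\neq0$. We take it to be the largest subgroup with this invariant space. For $0<\tau\le1$, the target is *$\tau$-smoothed* if
$$f^\star=R\,\frac{f_0+\tau z}{\|f_0+\tau z\|}.$$
Here $R>0$ and $f_0\in\mathcal H^H$, with $\|f_0\|\le1$, are fixed and unknown, and $z$ is a standard Gaussian vector in $\mathcal H^H$. The choice $f_0=0$, $\tau=1$ is the isotropic model of Soleymani et al. (2026).

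**Description of the group.** A finite group $G$ is given by generators in $\mathrm{GL}_N(\mathbb Q)$ of total bit length $\ell$, together with their matrices on $\mathcal H$. We require that every complex irreducible constituent of $\mathcal H$ occur in $\mathbb C^N$.

Every finite group action has such a description. If the matrices on $\mathcal H$ have entries, in some basis, in a number field of degree $e$, then restriction of scalars gives $N=er$. For example, $N=r$ for polynomial features under any finite group of rational orthogonal matrices.

As in earlier work, feature evaluations and arithmetic on real data have unit cost. All group-theoretic and number-theoretic computations are counted in bit operations.

## 4 Main Results

We first state the structure theorem, then the discovery algorithm, and finally the lower bound. Appendix A states the results we cite, and Appendix B contains the proofs.

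### 4.1 Invariant Spanning Sets of Polynomial Size

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Every irreducible unitary representation $V$ of a finite group $G$ has an orthogonal decomposition $V=\bigoplus_iV_i$, with blocks permuted by $G$, such that*
$$\mathcal A=\bigoplus_i\operatorname{End}(V_i)$$
*is spanned by a set $X$ that is invariant under conjugation by $G$ and satisfies $|X|\le(\dim V)^c$. The surjection $J:\mathbb C^X\to\mathcal A$, $e_x\mapsto x$, can be taken to have nonzero singular values in $[1/2,2]$.*

*Given a finite $G\le\mathrm{GL}_N(\mathbb Q)$, a Las Vegas algorithm decomposes $\mathbb C^N$ into irreducibles $V$ and finds these objects in expected time $\operatorname{poly}(\ell)$. For each $V$, they are defined over a CM field $E\subset\mathbb C$ of degree at most $2N^2$.*

Here $\mathcal A$ carries the Hilbert–Schmidt norm. The Clifford group on $\mathbb C^{2^m}$ illustrates why matrices help. Its standard orbit of vectors, the stabilizer states, has size $2^{\Theta(m^2)}$. In contrast, it permutes the $2\cdot4^m$ signed Pauli matrices.

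### 4.2 Symmetry Discovery in Polynomial Time

Fix one irreducible $V$ as above, and a $G$-invariant full $\mathbb Z$-lattice $\Lambda$ in $V\cap E^N$. Appendix B.1 constructs such a lattice. For $w\in V$ with block components $w_i$, define
$$\rho(w)=\bigoplus_iw_iw_i^*,\qquad t(w)=J^+\rho(w)\in\mathbb C^X,$$
where $J^+$ is the pseudoinverse. Then $\rho(w)=\sum_{x\in X}t_x(w)\,x$, and the map $t$ is equivariant.

**Algorithm 1: Recovery of a fixed subspace**

*Input:* a vector $\widetilde v\in V$ and a tolerance $\eta$.

1. Join $x,x'\in X$ if $|t_x(\widetilde v)-t_{x'}(\widetilde v)|\le8\eta$. For each connected component, form the sum of its elements. Let $\mathcal L$ consist of these sums and their adjoints.
2. Let $\mathcal D_i$ be the unital $E$-algebra generated by $\mathcal L$ on $V_i$. Let $\widehat W_i$ be the sum of the images of its primitive central idempotents $e$ with $\|e\widetilde v_i\|>\eta$.
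3. For all nonzero $\widehat W_i,\widehat W_j$, list the set $\Gamma_{ij}$ of unitary maps $\gamma:\widehat W_i\to\widehat W_j$ satisfying
$$\gamma L=L\gamma\quad(L\in\mathcal L),\qquad \gamma(\Lambda\cap\widehat W_i)=\Lambda\cap\widehat W_j.$$
 Use Lemma B.2, and report failure if its hypothesis does not hold.
4. Accept $\gamma\in\Gamma_{ij}$ if $\|\gamma\Pi_{\widehat W_i}\widetilde v-\Pi_{\widehat W_j}\widetilde v\|\le2\eta$.
5. Return $\{w\in\bigoplus_i\widehat W_i:\gamma w_i=w_j\text{ for all }i,j\text{ and all accepted }\gamma\in\Gamma_{ij}\}$.

For a complex-valued quadratic form $q$ on $\mathbb R^k$, put $\|q\|=\max_{\|\xi\|=1}|q(\xi)|$. Let $\mu(E)$ be the group of roots of unity in $E$.

**Proposition 4.2.** *Let $H\le G$ and $W=V^H$, and let $Q:\mathbb C^k\to V$ satisfy $QQ^*=\Pi_W$. Let $P\ge\max\{10,k,N,|X|,|\mu(E)|\}$. These data determine a list of at most $3P^3$ quadratic forms on $\mathbb R^k$ with the following property.*

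*Suppose that $0<s\le1$, and that a unit vector $\xi\in\mathbb R^k$ satisfies $|q(\xi)|\ge s\|q\|$ for every listed $q$. If $\|\widetilde v\|\le1$ and*
$$\|\widetilde v-Q\xi\|\le\eta:=s/P^8,$$
*then Algorithm 1 returns $W$ in polynomial time.*

The full algorithm treats each irreducible separately.

**Algorithm 2: Regression with unknown symmetry**

1. Run the preprocessing of Theorem 4.1. Let $P$ be the maximum of $10$, $r$, $N$ and all the values $|X|$ and $|\mu(E)|$. Set
$$p=\frac{\delta}{18P^4},\qquad s=\frac{\tau^2p^3}{2P},\qquad\eta=\frac s{P^8}.$$
2. For each irreducible $V$ that occurs in $\mathcal H_{\mathbb C}$, choose an equivariant map $\Phi:\mathcal H_{\mathbb C}\to V$ with $\Phi\Phi^*=I$. Run Algorithm 1 on $\Phi\widetilde f/\|\widetilde f\|$ to obtain $\widehat W_V$. If any call fails, return $\widetilde f$.
3. Compute
$$\widehat{\mathcal H}=\{f\in\mathcal H:\Psi f\in\widehat W_V\text{ for all such }V\text{ and all }\Psi\in\operatorname{Hom}_G(\mathcal H_{\mathbb C},V)\}.$$
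4. Return $\widehat{\mathcal H}$ and $\widehat f=\Pi_{\widehat{\mathcal H}}\widetilde f$.

**Theorem 4.3.** *There is an absolute constant $C$ such that the following holds. Let $G$ be any finite group described as in Section 3, let $H$ be any subgroup, and let $f^\star\in\mathcal H^H$ be $\tau$-smoothed. Suppose that $0<\delta\le1/2$ and*
$$n\ge\Bigl(\beta^2+\frac{\sigma^2}{R^2}\Bigr)\Bigl(\frac{rN}{\tau\delta}\Bigr)^C.$$
*Algorithm 2 runs in expected time $\operatorname{poly}(n,r,\ell,\log\frac1{\tau\delta})$, and the event $\mathcal E=\{\widehat{\mathcal H}=\mathcal H^H\}$ has probability at least $1-\delta$. On this event, $\widehat f$ is exactly $H$-invariant and equals the oracle estimator. In particular,*
$$\mathbb E\bigl[\|\widehat f-f^\star\|^2\,\mathbf 1_{\mathcal E}\bigm|f^\star\bigr]\le\bigl(\sigma^2+\|f^\star\|_\infty^2\bigr)\frac{\dim\mathcal H^H}{n}.$$

The rate $\dim(\mathcal H^H)/n$ is minimax optimal even when $H$ is known.

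**Proof sketch for Proposition 4.2.** The components found in line 1 are unions of $H$-orbits. Hence the matrices in $\mathcal L$ commute with $H$ exactly, despite the noise. Different orbits may be merged, but only if their statistics are close on the whole set of possible targets. Thus $\operatorname{span}\mathcal L$ approximately contains $\rho(Q\xi')$ for every unit vector $\xi'$.

These two facts force $\mathcal D_i$ to contain the exact projection onto the $i$th block of $W$, and to act irreducibly there. By Schur's lemma, the map that an element of $H$ induces between two blocks of $W$ is then known up to a scalar. The lattice fixes that scalar up to a root of unity.

**Corollary 4.4.** *On the event $\mathcal E$, membership in $H$ can be tested in polynomial time from the action of an element on $\mathcal H$. Generators of $H$ can be computed in quasipolynomial time. They can be computed in polynomial time if $G$ is solvable or $[G:H]$ is polynomially bounded.*

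### 4.3 Lie Groups and a Computational–Statistical Gap

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(t)=e^{2\pi\mathrm it}$. Take $\mathcal M=(\mathbb T^m)^m$, with points $x=(x_1,\dots,x_m)$. The compact Lie group $G=\mathcal M\rtimes S_m$ acts by translating and permuting the $x_l$. For known distinct nonzero frequencies $a_1,\dots,a_{m^2}\in\{0,1\}^m$, let $\mathcal H$ consist of the functions
$$f_c(x)=\sqrt2\,\operatorname{Re}\sum_{j,l}c_{jl}\,\mathrm e(\langle a_j,x_l\rangle),\qquad c\in\mathbb C^{m^2\times m}.$$
Then $\|f_c\|=\|c\|$ and $r=\beta^2=2m^3$.

The unknown subgroup $H_\theta$ is the conjugate of $S_m$ by a translation $\theta\in\mathcal M$. Its invariant functions are those with $c_{jl}=u_j\,\mathrm e(\langle a_j,\theta_l\rangle)$ for some $u\in\mathbb C^{m^2}$. The target is isotropic of norm one in this space, and the noise is standard Gaussian.

**Theorem 4.5.** *Fix an integer $C\ge3$, and let $n=r^C$ in the model above.*

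1. *An estimator that does not know $\theta$ attains $\|\widehat f-f^\star\|^2=O(r^{2/3}\log n/n)$ with probability $1-o(1)$.*
2. *Under the learning with errors assumption of Appendix A, no polynomial-time algorithm outputs $\widehat f\in\mathcal H$ with $\|\widehat f-f^\star\|^2\le10^{-5}r/n$, with probability at least $2/3$, on all instances with $m$ large.*

Ordinary least squares ignores the symmetry and already attains error $O(r/n)$.

**Scope of the results.** Theorem 4.3 concerns finite-dimensional feature spaces. Its exponent is large, and we have not tried to optimize it.

Some randomness in the target is necessary unless graph isomorphism has a randomized polynomial-time algorithm. Let $S_d$ act on quadratic forms on the sphere, and let $f^\star$ be the sum of $x_ix_j$ over the edges of a graph. Then $\mathcal H^H$ reveals the vertex orbits of the automorphism group. For the disjoint union of two connected graphs, this decides isomorphism.

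The dependence on $N$ is also necessary under the assumption of Theorem 4.5. Its proof uses only translations of order dividing a modulus $q=m^{O(1)}$. It therefore applies to the finite group $\mathbb Z_q^{m^2}\rtimes S_m$, for which $\log|G|\le r$ when $m$ is large. So an efficient algorithm cannot have a sample threshold polynomial in $r$ and $\log|G|$ alone.

## 5 Conclusion

For finite reference groups, the index of the hidden subgroup is no obstacle to symmetry discovery. After polynomially many samples, an efficient learner reproduces the oracle estimator. For compact Lie groups, an unknown symmetry can be statistically valuable and yet computationally unusable.

We leave open the best sample threshold for efficient algorithms, and the classification of the Lie group actions that permit efficient adaptation.

## A Preliminaries on Groups and Number Fields

Theorem numbers refer to the arXiv versions where these are listed.

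**Computing with finite matrix groups.** A finite subgroup of $\mathrm{GL}_N(\mathbb Q)$ can be conjugated into $\mathrm{GL}_N(\mathbb Z)$ in polynomial time (Babai et al., 1993). For finite matrix groups over number fields, order, membership and a composition series can be computed in Las Vegas polynomial time (Beals and Babai, 1993). Membership testing also gives normal closures and derived series.

Given a black-box group isomorphic to $A_m$, or to a simple classical group of dimension $m$ over $\mathbb F_q$, one can compute an isomorphism to its natural copy. This takes Las Vegas time polynomial in the input length, $m$ and $q$ (Beals et al., 2003; Kantor and Seress, 2001).

**Number fields.** A number field $E\subset\mathbb C$ is a *CM field* if it is stable under complex conjugation and every embedding $E\to\mathbb C$ commutes with conjugation. This includes totally real and cyclotomic fields, and the class is closed under subfields and composita. By Kronecker's theorem, an algebraic integer $\lambda\in E$ with $\lambda\bar\lambda=1$ lies in $\mu(E)$. We have $|\mu(E)|\le2[E:\mathbb Q]^2$, and $\mu(E)$ can be listed by factoring cyclotomic polynomials.

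The primitive central idempotents of a semisimple algebra over a number field can be computed in polynomial time (Friedl and Rónyai, 1985). We also use the following.

**Fact A.1** (Lenstra and Silverberg, 2019, Theorem 1.3). *Let $\mathcal O$ be a conjugation-stable order in a CM field, let $I$ be a fractional $\mathcal O$-ideal, and let $\omega$ be totally positive with $I\bar I=\omega\mathcal O$. In deterministic polynomial time, one can find $\lambda$ with $I=\lambda\mathcal O$ and $\lambda\bar\lambda=\omega$, or decide that none exists.*

**Simple groups.** We use the classification of finite simple groups and three standard facts (Landazuri and Seitz, 1974; Kleidman and Liebeck, 1990, Chapter 5).

- Every nonabelian simple group $S$ has $|\operatorname{Out}(S)|=O(\log|S|)$.
- If $S$ is of Lie type of bounded rank and has a nontrivial projective complex representation of dimension $u$, then $|S|\le u^{O(1)}$.
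- For $m\ge32$, the groups $\mathrm{SL}_m(q)$, $\mathrm{SU}_m(q)$ and $\mathrm{Sp}_m(q)$ are the universal covers of their simple quotients.

**Fact A.2** (Larsen and Shalev, 2008, Theorem 2.2). *For a partition $\lambda$ of $m$, let $a_i=\lambda_i-i$ and $b_i=\lambda_i'-i$, where $i$ ranges over its diagonal boxes. For $m$ larger than an absolute constant,*
$$\frac{(m-1)!}{\prod_ia_i!\,b_i!}\le\chi_\lambda(1)^2.$$

**Character levels.** Consider $\mathrm{SL}_m(q)$, $\mathrm{SU}_m(q)$, $\mathrm{Sp}_m(q)$ or $\Omega^\epsilon_m(q)$, with $m\ge32$. Let $\pi$ be the permutation character on the vectors of the natural module, so that $\pi(1)\le q^{2m}$.

The *level* of an irreducible character $\chi$ is the least $j$ such that $\chi$ occurs in $\Theta^j$. Here $\Theta$ is a sum of one or two Weil characters $\vartheta$, each satisfying $\vartheta\bar\vartheta\in\{\pi,\pi^2\}$. For the orthogonal groups, $\Theta=2\pi$. See Guralnick et al. (2020, equation (1.1); 2024, Proposition 3.1, Definition 3.2 and Lemma 3.3).

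For $\mathrm{SL}$ and $\mathrm{SU}$, a character of level $j$ has degree at least $q^{j(m-j)}/(2q+2)$, and degree at least $\frac23q^{m^2/4-3}$ if $j\ge m/2$ (2020, Theorem 1.2). For the other groups, degree less than $q^{mk/2-4k^2}$ implies level at most $3(k-1)$; this is a weakening of Theorems 3.5–3.7 of the 2024 paper. In every case, for integers $1\le k\le m/16$,
$$\chi(1)<q^{mk/4}\quad\Longrightarrow\quad\operatorname{level}(\chi)\le3(k-1).\tag{A.1}$$

**Learning with errors.** We use the decisional assumption with polynomial modulus and inverse-polynomial noise (Regev, 2009). It asserts that for each constant $c_0$ there is a modulus $2\le q\le\nu^{O(1)}$ with the following property. For a uniform secret $s\in\mathbb Z_q^\nu$, polynomially many samples
$$\bigl(a,\ \langle a,s\rangle/q+e\bmod1\bigr),\qquad a\sim\operatorname{Unif}(\mathbb Z_q^\nu),\quad e\sim\mathcal N(0,\nu^{-2c_0}),$$
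cannot be distinguished from uniform samples in polynomial time with inverse-polynomial advantage.

## B Proofs

### B.1 Proof of Theorem 4.1

We begin with simple groups.

**Lemma B.1.** *Let a nonabelian finite simple group $S$ have an irreducible projective representation of dimension $u\ge2$. Then $\mathcal C=\operatorname{End}(\mathbb C^u)$ has an $S$-invariant spanning set of size $u^{O(1)}$. Given the action on $\mathcal C$ over a number field, such a set can be found over that field in Las Vegas polynomial time.*

*Proof.* It suffices to find an $S$-set $\Omega$ of size $u^{O(1)}$ such that every irreducible constituent of $\mathcal C$ occurs in $\mathbb C^\Omega$. Indeed, take a basis of $\operatorname{Hom}_S(\mathbb C^\Omega,\mathcal C)$. The images of the points of $\Omega$ under these maps form an invariant spanning set of size at most $u^2|\Omega|^2$.

If $S$ has bounded order, or is of Lie type of bounded rank, take $\Omega=S$. Two families remain.

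*Alternating groups.* Let $S=A_m$ with $m$ large. It acts faithfully on $\mathcal C$, so $m\le u^2+1$. Each constituent of $\mathcal C$ lies under a character $\chi_\lambda$ of $S_m$ of degree at most $2u^2$.

Build the diagram of $\lambda$ by alternately adding the rest of a row and the rest of a column. These strips have sizes $a_1+1,b_1,a_2+1,b_2,\dots$. By Pieri's rules, $\chi_\lambda$ occurs in a character induced from a $\pm1$-valued linear character of the Young subgroup with these part sizes. By Fact A.2, that subgroup has index at most $T=4mu^4$.

A Young subgroup whose largest part has size $m-j$ has index at least $2^j$. Hence, up to conjugacy, at most $2T$ Young subgroups have index at most $T$. Each has at most $2T$ linear characters, and their kernels have index at most $2T$ in $S_m$. Let $\Omega$ be the disjoint union of the coset spaces of these kernels. It has the required property, and $|\Omega|\le8T^3$.

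*Classical groups of dimension $m\ge32$.* Let $k$ be the least positive integer with $u^2<q^{mk/4}$. Since $\mathcal C$ has a nontrivial constituent, (A.1) gives $k\ge2$. By minimality,
$$q^m\le q^{m(k-1)}\le u^8.$$
If $k>m/16$, then $k-1\ge m/32$ and $|S|\le q^{m^2}\le u^{256}$. We may again take $\Omega=S$.

Suppose that $k\le m/16$. We claim that every constituent of $\mathcal C$ occurs in $\pi^{6(k-1)}$. Note that $\pi$ contains the trivial character, so each power of $\pi$ contains the lower ones.

For orthogonal groups, apply (A.1) directly to the constituents of $\mathcal C$. For the other groups, lift the projective representation to a character $\chi$ of the universal cover. By (A.1), $\chi$ occurs in a product of at most $3(k-1)$ Weil characters. The character $\chi\bar\chi$ of $\mathcal C$ is therefore contained in $\pi^{6(k-1)}$. This proves the claim.

Let $\Omega$ consist of the $6(k-1)$-tuples of vectors, modulo the center of the classical group. The center acts trivially on $\mathcal C$, so no needed constituent is lost. Moreover, $|\Omega|\le q^{12m(k-1)}\le u^{96}$.

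*Computation.* First compute $|S|$. If it is at most a sufficiently large fixed power of $u$, enumerate $S$. Otherwise $S$ is alternating or classical, with $m,q\le u^{O(1)}$. Run constructive recognition in parallel for the possible types, build $\Omega$, and solve for the equivariant maps. Invariance and spanning can be verified directly. ∎

We now prove the theorem.

**Step 1: The inductive construction.** We maintain subgroups $K_0\trianglelefteq K\le G$, a subspace $U\subseteq V$ and a set $Y$ such that:

- $U$ is irreducible under $K$, and $V=\bigoplus_{g\in G/K}gU$ is an orthogonal sum;
- the span $A$ of $K_0$ on $U$ is isomorphic to a full matrix algebra $M_a(\mathbb C)$;
- $Y$ is a $K$-invariant spanning set of $A$ with $|Y|\le a^c$.

Initially $K=G$, $K_0=1$, $U=V$ and $Y=\{I\}$. Let $B\cong M_b(\mathbb C)$ be the commutant of $A$. Then $\operatorname{End}(U)=A\otimes B$ and $\dim U=ab$.

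If $b=1$, we stop. The blocks are the translates of $U$. The set $X$ consists of the $G$-conjugates of the elements of $Y$, extended by zero. It spans $\mathcal A$, and
$$|X|\le[G:K](\dim U)^c\le(\dim V)^c.$$

If $b>1$, the image $\bar K$ of $K$ in $\operatorname{Aut}(B)$ is nontrivial by Schur's lemma. Choose a nontrivial normal subgroup $\bar M$ of $\bar K$ that is either abelian or a direct product of nonabelian simple groups permuted transitively by $K$. Let $M\supseteq K_0$ be its preimage in $K$. The commutant of $M$ on $U$ is $B^{\bar M}$. Each of the two cases below reduces $b$ by a factor of at least two.

**Step 2: Splitting a block.** Suppose that $U$ has $t>1$ isotypic components under $M$. By Clifford's theorem, $K$ permutes them transitively, and each is irreducible under its stabilizer. They are mutually orthogonal.

Replace $U$ by one component and $K$ by its stabilizer. Keep $K_0$, and restrict $A$ and $Y$ to the component. Since $A$ is simple, restriction is injective. All three properties persist, and $b$ becomes $b/t$.

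**Step 3: Adding a tensor factor.** Suppose instead that $U$ is isotypic under $M$. Each $g\in\bar M$ acts on $B$ as conjugation by an invertible element $b_g\in B$, unique up to a scalar. Let $B_1$ be the span of these elements.

Every element of $M$ is a product of an invertible element of $A$ and some $b_g$. Hence $M$ spans $A\otimes B_1$. As $U$ is isotypic, $B_1\cong M_u(\mathbb C)$, and $u\ge2$ because $\bar M\ne1$. We will find a $K$-invariant spanning set $Y'$ of $B_1$ with $|Y'|\le u^c$. We can then replace $K_0$ by $M$ and $Y$ by $YY'$, which changes $(a,b)$ to $(au,b/u)$.

*If $\bar M$ is abelian,* each $b_g$ is a common eigenvector for its conjugation action. If $b_g$ and $b_h$ have the same eigencharacter, then $b_g^{-1}b_h$ is central in $B_1$, so $g=h$. Thus the $b_g$ form a basis, and $|\bar M|=u^2$.

The group $K$ permutes the lines $\mathbb Cb_g$. Since $b_g^{u^2}$ is a nonzero scalar, the stabilizer of a line acts on it by roots of unity of order dividing $u^2$. The union $Y'$ of the $K$-orbits of the $b_g$ therefore has at most $u^6$ elements.

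*If $\bar M=S_1\times\dots\times S_t$ is nonabelian,* let $\mathcal C_j$ be the span of the $b_g$ with $g\in S_j$. Commutators between lifts from different factors are scalars, and depend multiplicatively on each argument. They are trivial because the $S_j$ are perfect. Hence the semisimple algebras $\mathcal C_j$ commute, and their centers are central in $B_1$. It follows that
$$B_1=\mathcal C_1\otimes\dots\otimes\mathcal C_t,\qquad\mathcal C_j\cong M_{u_1}(\mathbb C),\qquad u=u_1^t.$$

Lemma B.1 gives an $S_1$-invariant spanning set $Z$ of $\mathcal C_1$ of size $u_1^{O(1)}$. Let $K_1$ be the stabilizer of the factor $S_1$ in $K$. An automorphism of $\mathcal C_1$ that commutes with $S_1$ multiplies the $b_g$ by a linear character of $S_1$, and so is trivial. Thus the image of $K_1$ in $\operatorname{Aut}(\mathcal C_1)$ embeds in $\operatorname{Aut}(S_1)$.

The union $Z_1$ of the $K_1$-translates of $Z$ therefore has size at most $|\operatorname{Out}(S_1)|\,|Z|$. This is $u_1^{O(1)}$, since $|S_1|\le|Z|!$. Transport $Z_1$ by $K$ to sets $Z_j\subseteq\mathcal C_j$. The product $Y'=Z_1\cdots Z_t$ is $K$-invariant, spans $B_1$, and has size at most $|Z_1|^t\le u^c$ for an absolute constant $c$.

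This proves existence, apart from the singular-value bound in Step 5.

**Step 4: Computation.** Conjugate $G$ into $\mathrm{GL}_N(\mathbb Z)$, and average the standard inner product over $G$. Averaging takes only linear algebra: it is the projection onto the fixed space along the sum of the images of $g-1$, with $g$ ranging over the generators. All adjoints refer to this rational positive definite form. Every element of $G$ is integral and preserves the form, so it has bit length $\operatorname{poly}(\ell)$. In particular, $\log|G|\le\operatorname{poly}(\ell)$.

Choose a random self-adjoint element of $\operatorname{End}_G(\mathbb Q(\mathrm i)^N)$. Its eigenspaces are irreducible unless a nonzero discriminant of degree at most $N^2$ vanishes, and irreducibility can be checked on commutants; compare Babai and Rónyai (1990). Its characteristic polynomial is rational and has real roots. So each eigenspace $V$ is defined over a CM field of degree at most $2N$.

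To find $\bar M$, take the smallest nontrivial term of a composition series of $\bar K$. If it is nonabelian, its conjugates are the direct factors of its normal closure, and we use that closure. Otherwise its normal closure is a $p$-group, and we use the last nontrivial term of the derived series of that group.

The components in Step 2 are the eigenspaces of a generator of the center of $B^{\bar M}$. The component belonging to a character $\psi$ of $M$ has field of definition $E(\psi)$ over the current field $E$. This is a CM field. Its degree over $E$ is at most $t$, since all conjugates of $\psi$ over $E$ occur in $U$. Schreier's lemma gives generators of the stabilizer and multiplies their number by at most $t$. The product of these factors $t$ over the whole construction is at most $N$. The final field therefore has degree at most $2N^2$.

Step 3 uses Lemma B.1, linear algebra over $E$, and orbits of polynomial size. Indeed, $B_1$ is the commutant of $B^{\bar M}$ in $B$, and $\mathcal C_j$ is the subalgebra of $B_1$ fixed by the other factors. Each $b_g$ solves a linear system over $E$.

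We must also rule out growth of bit lengths across rounds. The projection onto $U$ is a product of $\Pi_V$ and at most $\log_2N$ idempotents
$$\frac{\psi(1)}{|M|}\sum_{g\in M}\overline{\psi(g)}\,g.$$
Its entries thus have a common denominator at most $2^{\operatorname{poly}(\ell)}$, and all their conjugates have modulus at most $2^{\operatorname{poly}(\ell)}$. The entries of the successive projections generate $E$ over the initial field. A small integer combination of the generators gives a primitive element of polynomial size.

Likewise, $A$ has a basis of group elements restricted to $U$. The reduced echelon bases of $A$ and $B$ therefore have polynomial size. We return to these representations after each round, so every round has input size bounded by one fixed polynomial in $\ell$. Each final element of $Y$ is a restriction of a product of at most $\log_2N$ outputs of such rounds.

For Algorithm 1, we take $\Lambda=V\cap\mathbb Z[\alpha]^N$, where $\alpha$ is an integral primitive element of $E$.

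**Step 5: Conditioning.** The operator $\Sigma=JJ^*$ on $\mathcal A$ is positive definite, equivariant and defined over $E$. By standard root-separation bounds, its distinct eigenvalues lie between $2^{-\operatorname{poly}(\ell)}$ and $2^{\operatorname{poly}(\ell)}$, and are at least $2^{-\operatorname{poly}(\ell)}$ apart.

Interpolation at rational approximations gives a rational polynomial $h$ of polynomial size with $h(\lambda)\sqrt\lambda\in[1/2,2]$ at every eigenvalue $\lambda$. Replace $X$ by $h(\Sigma)X$. This preserves invariance, size and the field of definition, and gives the required singular values. ∎

### B.2 Proof of Proposition 4.2

We first justify line 3 of Algorithm 1.

**Lemma B.2.** *Suppose that $\mathcal L$ acts irreducibly over $\mathbb C$ on both $\widehat W_i$ and $\widehat W_j$. Then $\Gamma_{ij}$ can be listed in polynomial time, and any two of its elements differ by a factor in $\mu(E)$.*

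*Proof.* Write $\Lambda_i=\Lambda\cap\widehat W_i$. By Schur's lemma, the intertwiners form a space of dimension at most one. If this space is zero, then $\Gamma_{ij}$ is empty. Otherwise, compute a nonzero intertwiner $T$ over $E$.

Since $\mathcal L$ is closed under adjoints, $T^*T=\omega^{-1}I$ for some $\omega\in E$. This element is totally positive, because it is a ratio of squared norms of vectors over a CM field. Compute
$$I_0=\{z\in E:zT\Lambda_i\subseteq\Lambda_j\},\qquad\mathcal O_0=\{z\in E:z\Lambda_j\subseteq\Lambda_j\}.$$
Put $\mathcal O=\mathcal O_0\bar{\mathcal O}_0$ and $I=I_0\mathcal O$. The ring $\mathcal O$ is a conjugation-stable order.

Every $\gamma\in\Gamma_{ij}$ equals $\lambda T$ for some $\lambda\in E$. The lattice condition gives $I_0=\lambda\mathcal O_0$, and hence $I=\lambda\mathcal O$. Unitarity gives $\lambda\bar\lambda=\omega$.

Check that $I\bar I=\omega\mathcal O$, and apply Fact A.1. If either step fails, $\Gamma_{ij}$ is empty. Otherwise we obtain a solution $\lambda_0$. For each $\lambda$ as above, $\lambda/\lambda_0$ is a unit of modulus one, and so a root of unity. It remains to test the maps $\zeta\lambda_0T$ for $\zeta\in\mu(E)$. ∎

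The hypothesis of the lemma can be checked by computing commutants.

Now put $v=Q\xi$ and $\Pi_i=\Pi_{V_i}$. Let $H_i$ be the stabilizer of the block $V_i$ in $H$. Set $W_i=V_i^{H_i}$ and $\alpha_i=1/[H:H_i]\ge1/P$. Since $\Pi_W$ is the average of the elements of $H$,
$$\Pi_i\Pi_W\Pi_i=\alpha_i\Pi_{W_i},\qquad\Pi_i\Pi_W\Pi_j=0\ \text{ if }i,j\text{ lie in different }H\text{-orbits}.\tag{B.1}$$

The list of quadratic forms in $z\in\mathbb R^k$ is:

- **(a)** $t_x(Qz)-t_{x'}(Qz)$, for $x,x'\in X$;
- **(b)** $\|\Pi_iQz\|^2$, for each block $i$;
- **(c)** $\|\gamma\Pi_iQz-\Pi_jQz\|^2$, whenever $\dim W_i=\dim W_j=1$ and $\gamma:W_i\to W_j$ is unitary and maps $\Lambda\cap W_i$ onto $\Lambda\cap W_j$.

By Kronecker's theorem, each pair $i,j$ contributes at most $|\mu(E)|$ forms to (c). The list therefore has at most $3P^3$ members. It depends on neither $\xi$ nor $\widetilde v$.

**Step 1: Exact commutation and approximate containment.** We have $\|\rho(\widetilde v)-\rho(v)\|_{\mathrm{HS}}\le2\eta$. Hence $|t_x(\widetilde v)-t_x(v)|\le4\eta$ for every $x$. The vector $t(v)$ is constant on $H$-orbits, so any two points in one orbit are joined. Every element of $\mathcal L$ therefore commutes with $H$.

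If $x,x'$ are joined, their form $q$ in (a) satisfies $|q(\xi)|\le16\eta$. By hypothesis, $\|q\|\le16\eta/s$. Thus, for every unit $z\in\mathbb R^k$, the vector $t(Qz)$ varies by at most $16P\eta/s$ on each component. It lies within $16P^{3/2}\eta/s$ of a vector that is constant on components. Apply $J$, and use $32P^{3/2}\eta/s\le P^{-4}$. By homogeneity,
$$\operatorname{dist}_{\mathrm{HS}}\bigl(\rho(Qz),\operatorname{span}\mathcal L\bigr)\le P^{-4}\|z\|^2\qquad\text{for all }z\in\mathbb R^k.\tag{B.2}$$

**Step 2: The algebra contains the exact projection.** Fix $i$ with $W_i\ne0$. Sum (B.2) over the standard basis of $\mathbb R^k$, and use (B.1). This gives $L\in\operatorname{span}\mathcal L$ with
$$\bigl\|L|_{V_i}-\Pi_{W_i}\bigr\|\le kP^{-4}/\alpha_i\le P^{-2}<\tfrac12.$$
We may replace $L$ by its Hermitian part. Its restriction to $V_i$ commutes with $H_i$, and hence with $\Pi_{W_i}$. Its spectral projection for $(1/2,\infty)$ is therefore exactly $\Pi_{W_i}$.

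This projection lies in the complex span of $\mathcal D_i$ and is defined over $E$. So it lies in $\mathcal D_i$. It commutes with all the generators, and is therefore central.

**Step 3: Irreducibility.** Suppose that $\mathcal L$ acts reducibly on $W_i$. Since $\mathcal L$ is closed under adjoints, $\Pi_{W_i}=F+F'$ for nonzero, mutually orthogonal projections that commute with $\mathcal L$.

Let $z$ be a standard Gaussian vector in $\mathbb R^k$, and put $y=\Pi_iQz$. Since $FLF'=0$ for every $L\in\mathcal L$, (B.2) gives
$$\|Fy\|\,\|F'y\|=\|Fyy^*F'\|_{\mathrm{HS}}\le P^{-4}\|z\|^2.$$
As $\mathbb E\|z\|^4\le3P^2$, we obtain $\mathbb E\|Fy\|^2\|F'y\|^2\le3P^{-6}$.

On the other hand, real positive semidefinite matrices $A,B$ satisfy $\operatorname{Cov}(z^\top Az,z^\top Bz)=2\operatorname{tr}(AB)\ge0$. Together with (B.1), this gives
$$\mathbb E\|Fy\|^2\|F'y\|^2\ge\mathbb E\|Fy\|^2\,\mathbb E\|F'y\|^2\ge\alpha_i^2\ge P^{-2},$$
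a contradiction. Thus $W_i$ is irreducible, and $\Pi_{W_i}$ is a primitive central idempotent of $\mathcal D_i$.

**Step 4: Selecting the blocks.** If $W_i\ne0$, the form (b) has mean $\alpha_i\dim(W_i)/k\ge P^{-2}$ on the unit sphere. Consequently,
$$\|v_i\|\ge\sqrt s/P\ge s/P.\tag{B.3}$$
So $\|\Pi_{W_i}\widetilde v_i\|>\eta$.

Every other primitive central idempotent $e$ is an orthogonal projection that annihilates $v_i$, so $\|e\widetilde v_i\|\le\eta$. If $W_i=0$, then $v_i=0$ and this bound holds for all $e$. Hence $\widehat W_i=W_i$ for every $i$, and Lemma B.2 applies.

**Step 5: Maps within an orbit.** Suppose that $h\in H$ maps $V_i$ to $V_j$, with $W_i\neq0$. Then $h|_{W_i}\in\Gamma_{ij}$. This map is accepted because $hv_i=v_j$.

Every accepted map $\gamma$ satisfies $\|\gamma v_i-v_j\|\le4\eta$. By Lemma B.2, any other member of $\Gamma_{ij}$ is $\gamma=\zeta h|_{W_i}$ with $1\ne\zeta\in\mu(E)$. Since $|\zeta-1|\ge4/P$, (B.3) gives
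$$\|\gamma v_i-v_j\|=|\zeta-1|\,\|v_j\|\ge4s/P^2>4\eta.$$
So every such map is rejected.

**Step 6: Maps between different orbits.** Let $i,j$ lie in different $H$-orbits, and suppose that $\gamma\in\Gamma_{ij}$. Put $d=\dim W_i=\dim W_j$. For a standard Gaussian $z$, set $a=\gamma\Pi_iQz$ and $b=\Pi_jQz$. By (B.1), as operators on $W_j$,
$$\mathbb Eaa^*=\alpha_iI,\qquad\mathbb Ebb^*=\alpha_jI,\qquad\mathbb Eab^*=0.$$

If $d=1$, then $\gamma$ gives a form in (c). Its mean on the unit sphere is $(\alpha_i+\alpha_j)/k\ge P^{-2}$. Hence $\|\gamma v_i-v_j\|\ge s/P>4\eta$, and $\gamma$ is rejected.

We show that $d\ge2$ is impossible. Since $\gamma$ intertwines $\mathcal L$, (B.2) gives $\|aa^*-bb^*\|_{\mathrm{HS}}\le2P^{-4}\|z\|^2$. Therefore
$$\mathbb E\|aa^*-bb^*\|_{\mathrm{HS}}^2\le12P^{-6}.\tag{B.4}$$
In orthonormal coordinates, $D=\mathbb Eab^\top$ has operator norm at most $\sqrt{\alpha_i\alpha_j}$ by Cauchy–Schwarz. Wick's formula gives
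$$\mathbb E\|a\|^4\ge(d^2+d)\alpha_i^2,\qquad\mathbb E\|b\|^4\ge(d^2+d)\alpha_j^2,$$
$$\mathbb E|a^*b|^2=d\alpha_i\alpha_j+\sum_{l,l'}\overline{D_{ll'}}D_{l'l}\le2d\alpha_i\alpha_j.$$
Since $\|aa^*-bb^*\|_{\mathrm{HS}}^2=\|a\|^4+\|b\|^4-2|a^*b|^2$, the left side of (B.4) is at least $2d(d-1)\alpha_i\alpha_j\ge4P^{-2}$. This is a contradiction.

**Conclusion.** The accepted maps are exactly the restrictions $h|_{W_i}$ with $h\in H$ and $W_i\ne0$. A vector $w$ is fixed by $H$ if and only if $w\in\bigoplus_iW_i$ and $hw_i=w_{hi}$ for all $h$ and $i$. Algorithm 1 therefore returns $W$. Its runtime is polynomial by Appendix A and Lemma B.2. ∎

### B.3 Proof of Theorem 4.3

Condition on the preprocessing, which is independent of the target and the data. By Theorem 4.1 and $|\mu(E)|\le8N^4$, the number $P$ is polynomial in $r$ and $N$.

**Step 1: Reduction to irreducibles.** Identify $\mathcal H^H$ isometrically with $\mathbb R^k$, and put $\xi=f^\star/R$. By Schur's lemma, any nonzero equivariant map $\Phi:\mathcal H_{\mathbb C}\to V$ can be scaled so that $\Phi\Phi^*=I$. Let $Q$ be its restriction to $\mathcal H^H_{\mathbb C}$. Since $\Phi$ commutes with averaging over $H$,
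$$QQ^*=\Phi\,\Pi_{\mathcal H^H}\Phi^*=\Pi_{V^H}.$$
Proposition 4.2 thus applies to each $V$. There are at most $3P^4$ listed forms in total.

**Step 2: Anticoncentration.** Write $\xi=y/\|y\|$ with $y=f_0+\tau z$. Consider a nonzero listed form $q$. Multiply it by a scalar so that $\|q\|=1$ and $\operatorname{Re}q$ has an eigenvalue equal to $1$. In an eigenbasis, $\operatorname{Re}q(y)$ is $y_1^2$ plus a function of the other coordinates.

For every real $a$ and $t>0$, the set $\{y_1:|y_1^2-a|\le t\}$ has length at most $2\sqrt{2t}$. Conditioning on the other coordinates gives
$$\mathbb P\bigl(|q(y)|\le\tau^2p^2\bigr)\le2p.$$
Also $\mathbb E\|y\|^2\le2P$, so $\|y\|^2\le2P/p$ with probability at least $1-p$. Hence $|q(\xi)|\ge s$ with probability at least $1-3p$. By a union bound, all the listed inequalities hold with probability at least $1-9P^4p=1-\delta/2$.

**Step 3: Estimation error.** Given $f^\star$, the coefficient of $\widetilde f$ along any unit vector of $\mathcal H$ is unbiased. Its variance is at most $(\sigma^2+\|f^\star\|_\infty^2)/n$, and $\|f^\star\|_\infty\le\beta R$. Moreover,
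$$\bigl\|\widetilde f/\|\widetilde f\|-\xi\bigr\|\le2\|\widetilde f-f^\star\|/R.$$
By Markov's inequality, the right side is at most $\eta$ with probability at least $1-\delta/2$, provided that
$$n\ge\frac{8r(\beta^2+\sigma^2/R^2)}{\eta^2\delta}.$$
This follows from the assumed sample size for a suitable absolute constant $C$.

**Step 4: Recovery and risk.** On both events, Proposition 4.2 gives $\widehat W_V=V^H$ for every $V$ used. The equivariant maps to these irreducibles separate the points of $\mathcal H_{\mathbb C}$. A function is therefore fixed by $H$ exactly when all its images are fixed. Thus $\widehat{\mathcal H}=\mathcal H^H$.

Summing the variance bound over an orthonormal basis of $\mathcal H^H$ gives the stated risk. Besides the preprocessing and at most $N$ calls to Algorithm 1, the procedure only computes $\widetilde f$ and solves linear systems of polynomial size. ∎

### B.4 Proof of Corollary 4.4

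An element of $G$ lies in $H$ exactly when it fixes a basis of $\mathcal H^H$. This is the membership test. The orbit–stabilizer algorithm, applied to the ordered basis, finds generators in time polynomial in the input size and $[G:H]$.

For the other bounds, we make two calls to the *string automorphism problem*: finding the subgroup of a permutation group that preserves a coloring. This takes quasipolynomial time (Babai, 2016), and polynomial time for solvable groups (Babai and Luks, 1983). Preimages in $G$ are obtained by carrying matrices through the Schreier–Sims algorithm and taking a normal closure for the kernel.

For each $V$ used, let $w$ range over a basis of $V^H$ defined over $E$. Color $x\in X$ by the list $(t_x(w))_w$. Let $G_1$ be the subgroup preserving the colorings of all the sets $X$. It contains $H$ and fixes each $\rho(w)$.

For each $w$, the group $G_1$ therefore permutes the lines spanned by the nonzero components $w_i$. The stabilizer of a line acts on it through $\mu(E)$. So the $G_1$-orbit of each $w_i$ has at most $P^2$ elements.

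Form the union of these orbits, separately for each $w$, and mark the vectors $w_i$. An element of $G_1$ fixes $w$ exactly when it preserves the marked set. The second call therefore returns $H$. ∎

### B.5 Proof of Theorem 4.5

**Step 1: The statistical upper bound.** Restrict $\theta$ to a grid of mesh $1/(mn)$. This gives at most $(mn)^{m^2}$ invariant spaces, each of dimension $2m^2$. One of them contains a function $f_1$ with $\|f_1-f^\star\|\le2\pi/n$.

Let $\widehat f$ be the least-squares estimator over their union. In the empirical inner product,
$$\|\widehat f-f^\star\|_n^2\le\|f_1-f^\star\|_n^2+2\langle\epsilon,\widehat f-f_1\rangle_n.$$
The difference $\widehat f-f_1$ lies in one of $(mn)^{m^2}$ spaces of dimension at most $2m^2+1$. A chi-square tail bound and a union bound give, with probability $1-o(1)$,
$$\langle\epsilon,\widehat f-f_1\rangle_n\le O\bigl(\sqrt{m^2\log n/n}\bigr)\,\|\widehat f-f_1\|_n.$$
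The empirical feature covariance satisfies $\mathbb E\|\widehat\Sigma-I\|_{\mathrm{HS}}^2\le r^2/n=o(1)$. So the empirical and population norms on $\mathcal H$ agree within a factor of two, with probability $1-o(1)$. These bounds give error $O(m^2\log n/n)$, which proves part 1.

**Step 2: The reduction.** Suppose that a learner as in part 2 exists. Use the hardness assumption with $c_0=7C$, and put $m=\nu\lceil\log_2q\rceil$. For large $\nu$, the noise has standard deviation at most $1/n$.

Take $m$ independent secrets that share $m^2$ sample vectors. By a hybrid argument over the secrets, the resulting samples remain indistinguishable from uniform. Replace each sample vector by its binary expansion $a_j\in\{0,1\}^m$. Let $\theta_l$ have coordinates $2^ts_{l,i}/q$, where $s_l$ is the $l$th secret. We must now distinguish
$$b_{jl}=\langle a_j,\theta_l\rangle+e_{jl}\pmod1$$
from independent uniform values $b_{jl}$. The $a_j$ are distinct and nonzero with probability $1-o(1)$.

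Draw $u$ uniformly from the sphere of radius $m^{-1/2}$ in $\mathbb C^{m^2}$, and set $c_{jl}=u_j\,\mathrm e(b_{jl})$. Generate $n$ regression samples from $f_c$, and run the learner. Accept if
$$\|\widehat f-f_c\|^2\le2\cdot10^{-5}\,r/n.$$

**Step 3: The structured case.** Deleting the errors $e_{jl}$ from $c$ gives an isotropic $H_\theta$-invariant target $f^\star$, with $\mathbb E\|f_c-f^\star\|^2\le4\pi^2/n^2$. The regression laws for $f_c$ and $f^\star$ have Kullback–Leibler divergence $\frac n2\|f_c-f^\star\|^2$, whose mean is $o(1)$.

By Pinsker's inequality, the learner satisfies $\|\widehat f-f^\star\|^2\le10^{-5}r/n$ with probability at least $2/3-o(1)$. Since $\|f_c-f^\star\|^2=o(r/n)$ in probability, we accept with probability at least $2/3-o(1)$.

**Step 4: The uniform case.** The variable $m|u_j|^2$ has law $\operatorname{Beta}(1,m^2-1)$. Hence all $|u_j|$ are at least $n^{-1/2}$, except with probability at most $m^5/n=o(1)$. Condition on such a vector $u$, and choose $\Delta_j$ with
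$$|u_j|\,|\mathrm e(\Delta_j)-1|=0.1/\sqrt n.$$
Write $b_{jl}=b'_{jl}+\omega_{jl}\Delta_j$, where the $b'_{jl}$ are uniform and the $\omega_{jl}$ are independent fair bits. Condition also on $b'$ and the frequencies.

We apply Assouad's argument. Flipping one bit moves $f_c$ by $0.1/\sqrt n$. By Pinsker's inequality, this changes the data law by at most $0.05$ in total variation.

Decode each bit by rounding the corresponding coefficient of $\widehat f$ to the nearer of its two possible values. Each decoded bit is wrong with probability at least $0.475$. Thus, with probability at least $0.425$, at least a $0.05$ fraction of the $m^3$ bits are wrong. Each wrong bit contributes at least $0.05^2/n$ to the squared error. On this event,
$$\|\widehat f-f_c\|^2\ge0.05^3m^3/n=6.25\cdot10^{-5}\,r/n.$$

We therefore accept with probability at most $0.575+o(1)$. Together with Step 3, this gives a polynomial-time distinguisher with constant advantage, which contradicts the assumption. ∎
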